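# Exact Expressivity and Universality of Neural Networks on the Projective Geometric Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what equivariant neural networks on the projective geometric algebra can compute and approximate. This algebra underlies the Geometric Algebra Transformer. De Haan, Cohen, and Brehmer conjectured that every SE(3)-equivariant multilinear map of its multivectors can be built from geometric products, joins, grade projections, and invariant constants. We prove that the conjecture holds for up to four inputs and fails for five or more. The counterexample is the screw reciprocal to five given screws, which no equivariant multilinear operations of arity at most four can produce. It is also the only missing operation: once it is added, every equivariant polynomial map can be built. Finally, we show that the original operations approximate every continuous equivariant map uniformly on compact sets, including at configurations where the group acts non-properly.

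**Keywords:** Equivariant neural network, Clifford algebra, geometric algebra transformer, universal approximation, invariant theory.

## 1. Introduction

Geometric algebra neural networks are models whose neurons take values in a Clifford algebra and whose layers commute with a symmetry group (Ruhe et al., 2023; Brehmer et al., 2023). They have been applied to many-body dynamics, arterial flow, and traffic modeling (de Haan et al., 2024; Xu et al., 2026).

The Geometric Algebra Transformer (GATr) of Brehmer et al. (2023) uses the *projective geometric algebra* (PGA). Here one neuron holds a plane, a line or screw, and a point, and the group SE(3) of rigid motions acts linearly on all three. Neurons interact through two bilinear operations, the geometric product and the join.

De Haan et al. (2024) asked whether such models are universal approximators. As a first step, they made a conjecture (their Conjecture 2) whose clause on the PGA with the join is the following.

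> **Conjecture.** For every $l\ge2$, every SE(3)-equivariant multilinear map from $l$ PGA multivectors to one PGA multivector can be constructed from the geometric product, the join, grade projections, and invariant multivectors.

They verified it numerically for $l\le4$. We settle both this conjecture and the approximation question for these operations.

### 1.1. A Short Literature Review on Expressivity

Brehmer et al. (2023) showed that the join is needed to compute distances between points. De Haan et al. (2024) proved that every multilinear map can be constructed if arbitrary constant multivectors are allowed. Such constants, however, break equivariance.

Universality theorems are known for compact groups (Yarotsky, 2022) and for point clouds and tuples of vectors (Dym and Maron, 2021; Villar et al., 2021). They rely on averaging over the group, or on removing translations by centering the points. Neither device works for general PGA inputs. The group is not compact, its action is not completely reducible, and a family of parallel lines has no center.

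The invariants of screws have a long history (Das Gupta and Turnbull, 1930; Daher and Donelan, 2016; Crook and Donelan, 2020). A recent preprint gives the first fundamental theorem for multiple screws (arXiv:2612.31734). We claim no novelty for scalar invariants of screws alone. A list of ring generators does not decide the conjecture, because a network can pass through points and planes, and so can compute generators that are not polynomials in smaller invariants.

### 1.2. Contributions and Organization of the Paper

We prove three results.

1. The conjecture is false for every $l\ge5$, even if all equivariant multilinear operations with at most four arguments are allowed.
2. One additional operation with five arguments yields all equivariant polynomial maps. As a consequence, the conjecture is true for $l\le4$.
3. Without the additional operation, the constructible maps are already dense in the continuous equivariant maps.

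Section 2 reviews the algebra. Section 3 defines the networks and states the theorems. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. The Projective Geometric Algebra

Let $V=\mathbb Re_0\oplus\mathbb R^3$, where $\mathbb R^3$ has the orthonormal basis $e_1,e_2,e_3$. The PGA is the associative algebra $\mathbb G$ generated by these four anticommuting elements, with $e_0^2=0$ and $e_1^2=e_2^2=e_3^2=1$. Its product is the *geometric product*.

The ordered products $e_S$, for $S\subseteq\{0,1,2,3\}$, are called *blades*. They form a basis that identifies $\mathbb G$ with the exterior algebra $\Lambda V$. We write $\langle x\rangle_k$ for the projection onto $\Lambda^kV$. For $x$ and $y$ of grades $j$ and $k$, we have $x\wedge y=\langle xy\rangle_{j+k}$.

Put $J=e_{123}$ and $I=e_0J$. Every multivector has a unique expression

$$x=a+(n-\delta e_0)+(J\omega+e_0v)+(wJ-Ip)+bI,\tag{1}$$

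with $a,\delta,w,b\in\mathbb R$ and $n,\omega,v,p\in\mathbb R^3$. The three bracketed terms represent a plane, a screw, and a weighted point. We write $[x]=b$.

For a subspace $E\subseteq\mathbb R^3$, let $Cl(E)$ be the unital subalgebra generated by $E$. Setting $e_0=0$ defines an algebra homomorphism $\pi:\mathbb G\to Cl(\mathbb R^3)$.

Rotations act on $\mathbb R^3$ and fix $e_0$. The translation by $t$ fixes $e_0$ and sends $e_j$ to $e_j-t_je_0$. Thus $\mathrm{SE}(3)\subset \mathrm{SL}(V)$ acts on $\mathbb G$ by automorphisms. In the coordinates (1), a translation changes only

$$\delta\mapsto\delta+n\cdot t,\qquad v\mapsto v+t\times\omega,\qquad p\mapsto p+wt.$$

It therefore equals $\mathrm{id}+D_t$, with $D_t$ linear in $t$. For $t\neq0$,

$$\ker D_t=\pi^{-1}\big(Cl(t^\perp)\big),\qquad D_t\mathbb G=e_0\,Cl(t^\perp).\tag{2}$$

The invariant multivectors are the linear combinations of $1$, $e_0$, and $I$.

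Define $x^*\in(\Lambda V)^*=\Lambda(V^*)$ by $x^*(y)=[x\wedge y]$. The *join* is given by $(x\vee y)^*=x^*\wedge y^*$. It is associative and $\mathrm{SL}(V)$-equivariant, and

$$e_S\vee e_{S'}=\begin{cases}\pm e_{S\cap S'},&S\cup S'=\{0,1,2,3\},\\0,&\text{otherwise.}\end{cases}\tag{3}$$

Other conventions differ by grade-dependent signs, which do not affect our results.

For any $x$, vectors $u,u'$, and bivectors $L,L'$, we have

$$1\vee x=[x],\quad [e_0x]=w,\quad \langle uu'\rangle_0=n\cdot n',\quad \langle LL'\rangle_0=-\omega\cdot\omega',\tag{4}$$

and $[LL']=\omega\cdot v'+v\cdot\omega'$. The last expression is the *Klein form*.

### 2.1. The Reciprocal Screw

For six bivectors, let $\det(L_1,\ldots,L_6)$ be the determinant of the matrix with columns $(\omega_i,v_i)$.

**Definition 1 (Reciprocal screw).** The *reciprocal screw* $R(L_1,\ldots,L_5)$ is the unique bivector such that

$$[R(L_1,\ldots,L_5)\,L_6]=\det(L_1,\ldots,L_6),\qquad\forall L_6\in\Lambda^2V.\tag{5}$$

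We extend $R$ to $\mathbb G^5$ by applying it to the bivector parts of its arguments.

The Klein form is non-degenerate, and both it and the determinant are $\mathrm{SL}(V)$-invariant. Hence $R$ is well defined, nonzero, multilinear, and $\mathrm{SL}(V)$-equivariant.

**Remark 1.** We use standard highest-weight theory (Fulton and Harris, 1991) and two classical facts (Weyl, 1946).

- **(W1)** Consider tensors with at least as many upper as lower indices. Every $\mathrm{SL}_4$-invariant linear form on them is a linear combination of forms that contract each lower index with an upper one and group the remaining indices into determinants.
- **(W2)** The $\mathrm{SL}(V)$-invariant polynomials of bivectors are generated by the Klein forms and the $6\times6$ determinants. This is the first fundamental theorem for $\mathrm{SO}_6$, since $\mathfrak{sl}(V)$ acts on $\Lambda^2V$ as the orthogonal Lie algebra of the Klein form.

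## 3. Projective Geometric Algebra Neural Networks

**Definition 2 (Constructible map).** A map $\mathbb G^l\to\mathbb G$ is *constructible* if it is obtained from the inputs and the constants $1,e_0,I$ by finitely many real linear combinations, grade projections, geometric products, and joins. It is *$R$-constructible* if $R$ may be used as well.

We identify real-valued maps with maps into grade zero. Unless another group is named, equivariance refers to SE(3). All $R$-constructible maps are equivariant polynomials.

**Remark 2.** By multilinearity, such a map is a linear combination of expression trees in which every subexpression is projected to a single grade. Each tree is homogeneous in each input. In particular, a map that is linear in an input is a combination of trees in which that input occurs exactly once.

### 3.1. Expressivity Analysis

The first theorem, proved in Appendix A, disproves the conjecture.

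**Theorem 1.** *The map $R$ cannot be obtained by compositions and linear combinations from translation-equivariant multilinear maps $\mathbb G^k\to\mathbb G$ with $0\le k\le4$. In particular, for every $l\ge5$, the equivariant multilinear map*

$$R(x_1,\ldots,x_5)\langle x_6\rangle_0\cdots\langle x_l\rangle_0$$

*is not constructible.*

**Remark 3.** Smooth functions of scalar channels, such as gates or softmax weights, do not help. By induction on the layers and Remark 2, every Taylor polynomial at the origin of such a network is constructible. The network therefore cannot equal $R$.

The second theorem, proved in Appendix B, corrects the conjecture.

**Theorem 2.** *Let $f:\mathbb G^l\to\mathbb G$ be an equivariant polynomial map.*

*(a) The map $f$ is $R$-constructible.*

*(b) If $f$ has degree at most four, then it is constructible.*

By (b), equivariant affine layers are constructible. Thus the constructible maps are exactly the networks that alternate these layers with layers of geometric products and joins. The third theorem, proved in Appendix C, shows that these networks are universal.

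**Theorem 3.** *Let $f:\Omega\to\mathbb G$ be continuous and equivariant, where either*

*(a) $\Omega=\mathbb G^l$, or*

*(b) $\Omega\subset\mathbb G^l$ is an invariant set in which no tuple is fixed by a nonzero translation.*

*For every compact $K\subset\Omega$ and every $\varepsilon>0$, there is a constructible map $c$ such that $\|f-c\|<\varepsilon$ on $K$.*

## 4. Examples

### 4.1. Serial Manipulators

If $L_1,\ldots,L_6$ are the joint screws of a robot arm, then $\det(L_1,\ldots,L_6)$ is its Jacobian determinant, which vanishes at singular postures (Selig, 2005). By Theorem 1 and Lemma 1 below, this invariant is not constructible. Its square is, because

$$\det(L_1,\ldots,L_6)^2=-\det\big([L_iL_j]\big)_{i,j=1}^6.$$

By Theorem 3, the determinant itself is a locally uniform limit of constructible maps.

### 4.2. Scenes Containing a Point

A tuple containing a point with $w\ne0$ is fixed by no nonzero translation. Theorem 3(b) therefore covers every continuous equivariant map on scenes of points, lines, and planes with at least one such point. The join is essential here. Without it, $\pi(c(x))$ depends only on $\pi(x)$, so scalar outputs ignore all positions.

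### 4.3. Parallel Lines

The bivectors $e_{12}$ and $e_{12}+\lambda e_{01}$ represent parallel lines at distance $|\lambda|$. By Lemma 4 below, every continuous invariant function on $\mathbb G^2$ is constant on these pairs. Hence no such function approximates the distance between parallel lines arbitrarily well. This shows that Theorem 3 cannot be extended to arbitrary invariant domains.

## 5. Concluding Remarks

The geometric product and the join generate all equivariant polynomial maps up to degree four, and they fail in degree five. The reciprocal screw repairs the failure in every degree, and no multilinear operations of smaller arity can replace it. The failure does not prevent universal approximation.

These results concern operations on an ordered tuple of PGA channels. We have not treated permutation equivariance across tokens, approximation rates, or the other algebras compared by de Haan et al. (2024).

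## Appendix A – Proof of Theorem 1

We first turn a construction of $R$ into one that is $\mathrm{SL}(V)$-equivariant at every step.

Let $\varphi\in\mathrm{Hom}(\mathbb G^{\otimes k},\mathbb G)$ commute with translations. The group $\mathrm{SL}(V)$ acts on this space by conjugation. The map $\varphi$ is annihilated by the matrix units $E_{01},E_{02},E_{03}$, where $E_{0j}e_j=e_0$. Their common kernel is stable under diagonal matrices, so $\varphi$ is a sum of weight vectors in that kernel.

Consider one of these vectors. It is a highest-weight vector for each $\mathfrak{sl}_2$-triple $(E_{0j},E_{00}-E_{jj},E_{j0})$. Its weight $m_j$ for this triple is therefore non-negative, and $m_j=0$ implies that $E_{j0}$ annihilates it. The matrix

$$g_\lambda=\mathrm{diag}(\lambda^3,\lambda^{-1},\lambda^{-1},\lambda^{-1})$$

multiplies the vector by $\lambda^{m_1+m_2+m_3}$. Hence $\varphi_0=\lim_{\lambda\to0}g_\lambda\cdot\varphi$ exists and is annihilated by all $E_{0j}$ and $E_{j0}$. These generate $\mathfrak{sl}(V)$, so $\varphi_0$ is $\mathrm{SL}(V)$-equivariant.

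Suppose that an expression in operations $\varphi$ of arity at most four computes $R$. Replacing every $\varphi$ by $g_\lambda\cdot\varphi$ gives an expression for $g_\lambda\cdot R=R$. Letting $\lambda\to0$, we obtain an expression for $R$ in the operations $\varphi_0$.

Since $-\mathrm{id}\in\mathrm{SL}(V)$, each $\varphi_0$ preserves the even subspace $\mathbb R\oplus\Lambda^2V\oplus\mathbb RI$. Split its arguments and its output along these three summands, and pair a bivector output with one more bivector through the Klein form. Every resulting component is an invariant multilinear form in at most five bivectors. By (W2), it is a polynomial in Klein forms.

Let $\kappa$ be the linear map that fixes $1$ and $I$ and exchanges $\omega$ with $v$. It preserves the Klein form. Thus it commutes with every $\varphi_0$ on even inputs, and hence with $R$. However, $\kappa$ has determinant $-1$ on $\Lambda^2V$, so (5) gives

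$$R(\kappa L_1,\ldots,\kappa L_5)=-\kappa R(L_1,\ldots,L_5).$$

This forces $R=0$, a contradiction. For $l>5$, substitute $x_6=\cdots=x_l=1$. ∎

## Appendix B – Proof of Theorem 2

We first reduce equivariant maps to invariants by moving factors across a bilinear form. De Castro and Valle (2020, Remark 3) state such an identity for the form induced by the real part of a hypercomplex product. That form is degenerate on $\mathbb G$, so we use the non-degenerate form $[xy]=[x\wedge y]$.

**Lemma 1.** *Let $F(x,y)$ be real-valued, $R$-constructible, and linear in $y\in\mathbb G$. Then $F(x,y)=[f(x)y]$ for a unique $f$, and $f$ is $R$-constructible. The same holds for constructible maps.*

*Proof.* For arguments of pure grade, with signs depending only on the grades,

$$[u(am)]=[(ua)m],\qquad [u(ma)]=\pm[(au)m],\qquad [u\langle m\rangle_k]=[\langle u\rangle_{4-k}m],$$

$$[u(a\vee m)]=\pm[(u\vee a)m],\qquad [uR(a_1,\ldots,a_4,m)]=-[R(a_1,\ldots,a_4,u)m].$$

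The identity for the join holds because both sides equal $\pm\langle u\vee a\vee m\rangle_0$. Permuting the arguments of a join or of $R$ changes only a sign.

By Remark 2, $F$ is a combination of terms $\langle m\rangle_0=[Im]$, where $m$ is a tree containing $y$ once. Apply the identities along the path from the root to $y$. ∎

For the next two lemmas we work over $\mathbb C$, and we identify trivectors with covectors through $x\mapsto x^*$. A bivector $L$ defines antisymmetric matrices $\mathsf L:V^*\to V$ and $\mathsf L^*:V\to V^*$. For $i,j,k\in\{1,2,3\}$, with summation over $k$, their entries are

$$\mathsf L^{0i}=v_i,\quad \mathsf L^{ij}=\epsilon_{ijk}\omega_k,\qquad \mathsf L^*_{0i}=\omega_i,\quad \mathsf L^*_{ij}=\epsilon_{ijk}v_k.$$

Up to sign, these matrices represent the join and the wedge with $L$. Direct multiplication gives

$$\mathsf L_1\mathsf L_2^*+\mathsf L_2\mathsf L_1^*=-[L_1L_2]\,\mathrm{id},\tag{6}$$

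$$\sum_{i=1}^3(\mathsf L_1\mathsf L_2^*\mathsf L_3)^{ii}=\det(v_1,\omega_2,\omega_3)+\det(\omega_1,v_2,\omega_3)+\det(\omega_1,\omega_2,v_3)=-[L_1L_2L_3].\tag{7}$$

A *chain* is a scalar $\xi^{\mathsf T}M_1\cdots M_k\eta$, with $k\ge0$, whose ends $\xi,\eta$ are vectors or covectors. The $M_j$ are bivector matrices, alternately starred and unstarred, so that upper indices meet lower ones. Chains are constructible.

**Lemma 2.** *The $\mathrm{SL}(V)$-invariants of vectors, covectors, and bivectors are generated by chains, Klein forms, and determinants of four vectors, of four covectors, and of six bivectors. All these generators are $R$-constructible.*

*Proof.* By polarization, it suffices to consider a nonzero multilinear invariant of $p$ vectors, $q$ covectors, and $r$ bivectors. By duality, assume $p\ge q$. Invariance under $\sqrt{-1}\,\mathrm{id}$ shows that $4$ divides $p-q+2r$.

If $p-q\le2r$, star $(p-q+2r)/4$ of the bivectors. There are then equally many upper and lower indices. By (W1), the invariant is a combination of products of chains and closed traces. The traces involve only bivectors, so (W2) applies to them.

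If $p-q>2r$, star every bivector. All upper indices then belong to vectors, and (W1) gives products of chains and determinants of vectors.

Finally, the three kinds of determinant are computed by wedges, joins, and $R$, respectively. ∎

Let $\mathcal A$ be the algebra of complex polynomials on $\mathbb G^m$. Let $\Gamma$ be the stabilizer of $e_0$ in $\mathrm{SL}(V)$, which is generated by the translations and $\mathrm{SL}_3$. Let $U\subset\Gamma$ be the upper unitriangular group. Call a map *admissible* if it is $R$-constructible and $\Gamma$-equivariant.

**Lemma 3.** *The algebra $\mathcal A^U$ is generated by functions of four types:*

1. *admissible scalars;*
2. *coordinates $n_3(u)$, where $u$ is an admissible vector-valued map;*
3. *coordinates $\omega_1(L)$, where $L$ is an admissible bivector-valued map;*
4. *entries $(\mathsf L_1\mathsf L_2^*\mathsf L_3)^{33}$, where the $L_i$ are bivector parts of inputs.*

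*Proof.* Let $e^0,\ldots,e^3$ be the dual basis. The elements $e_0$, $e_{01}$, and $e^3$ are highest-weight vectors of the three fundamental representations. They are fixed by $U$, so the listed functions are $U$-invariant.

For the converse, we use the standard transfer argument (Grosshans, 1997). A weight vector $h\in\mathcal A^U$ has the same weight as some tensor $e_0^{\otimes a}\otimes e_{01}^{\otimes b}\otimes(e^3)^{\otimes c}$. By complete reducibility, an equivariant linear map into $\mathcal A$ sends this tensor to $h$. Hence

$$h(x)=F(x,e_0,e_{01},e^3)$$

for an $\mathrm{SL}(V)$-invariant polynomial $F$. The coordinates of grades $0$ and $4$ are of type 1, so it suffices to substitute the three constants into the generators of Lemma 2.

The constant $e_0$ is admissible. A generator containing neither $e_{01}$ nor $e^3$ is thus of type 1. If these two constants occur once in total, Lemma 1 shows that the generator is of type 2 or 3. This covers all nonzero determinants and Klein forms.

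For chains, we use induction on the length $k$. By (6) and its transpose, exchanging adjacent bivectors changes the sign of a chain, up to a Klein form times a shorter chain. We may therefore treat the chain as alternating in its bivectors. Three cases remain.

- If $e_{01}$ occurs twice, the chain reduces to zero.
- If $e_{01}$ occurs and one end is $e^3$, move $e_{01}$ next to that end. Its matrix annihilates $e^3$, so the chain again reduces to zero.
- Otherwise, both ends are $e^3$ and $k$ is odd. Transposition multiplies the antisymmetrized product of the $k$ matrices by $(-1)^{k(k+1)/2}$, so the chain reduces to zero for $k=1$ and $k=5$. For $k\ge7$, the antisymmetrized product vanishes because $\dim\Lambda^2V=6$. The case $k=3$ is type 4. ∎

**All invariants are $R$-constructible.** Let $\mathcal T\subset\mathcal A$ be the $\mathrm{SL}_3$-module of translation invariants, and let $\rho$ denote averaging over $\mathrm{SO}(3)$. The SE(3)-invariants are $\rho(\mathcal T)$.

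The Lie algebra $\mathfrak{sl}_3$ is the sum of $\mathfrak{so}_3$ and the upper triangular subalgebra. Hence an irreducible module $W$ is generated under $\mathfrak{so}_3$ by its highest-weight vector $w_+$, and

$$\rho(W)=\mathbb C\,\rho(w_+).\tag{8}$$

The highest-weight vectors of $\mathcal T$ lie in $\mathcal A^U$. It therefore suffices to treat $\rho(\mu)$, where $\mu$ is a product of generators from Lemma 3. We use induction on the $\mathrm{SL}_3$-weight of $\mu$, in the dominance order.

Suppose $\mu$ has $j$ factors of type 2, $k$ of type 3, and $r$ of type 4. Allowing arbitrary coordinate indices in these factors defines an $\mathrm{SL}_3$-equivariant linear map

$$\Psi:Y=(\mathbb C^{3*})^{\otimes j}\otimes(\mathbb C^3)^{\otimes k}\otimes(\mathbb C^{3*})^{\otimes2r}\to\mathcal T.$$

It sends $\theta=(e^3)^{\otimes j}\otimes e_1^{\otimes k}\otimes(e^3)^{\otimes2r}$ to $\mu$. If $j$ or $k$ is odd, a diagonal rotation negates $\theta$, and $\rho(\mu)=0$.

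Otherwise, let $\gamma\in Y$ be the product of Kronecker deltas pairing consecutive indices. Then $\Psi(\gamma)$ is a product of admissible scalars, inner products $n(u)\cdot n(u')$ and $\omega(L)\cdot\omega(L')$, and sums of the form (7). By (4) and (7), it is $R$-constructible.

Write $Y=Y_0\oplus Y'$, where $Y_0$ is the irreducible module generated by $\theta$ and all highest weights of $Y'$ are lower. Split $\gamma=\gamma_0+\gamma'$ accordingly. Both parts are rotation-invariant. The weight of $\theta$ occurs only once in $Y$, and $\gamma$ has $\theta$-coordinate $1$, so $\gamma_0\ne0$. By (8), $\rho(\theta)$ is a multiple of $\gamma_0$. Thus $\rho(\mu)$ is a multiple of

$$\Psi(\gamma)-\Psi(\gamma').$$

By (8) and Lemma 3, $\Psi(\gamma')$ is a combination of averages $\rho(\mu')$ of products of lower weight. This completes the induction. Taking real parts of the coefficients shows that every real invariant polynomial is $R$-constructible.

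**Equivariant maps.** If $f$ is an equivariant polynomial, then $[f(x)y]$ is an invariant polynomial that is linear in $y$. Lemma 1 now gives (a).

If $f$ has degree at most four, we may keep only the trees with at most four input leaves. In such a tree, every occurrence of $R$ has a constant argument. That argument is an invariant multivector, so its bivector part is zero and the tree vanishes. This gives (b). ∎

## Appendix C – Proof of Theorem 3

The *fiber* of $x\in\mathbb G^l$ is the set of tuples at which every real-valued constructible map has the same value as at $x$. A fiber is a union of orbits, possibly infinitely many. We show that $f$ equals a constructible map on each fiber, and then glue these maps together.

The first lemma relates values of $f$ on different orbits.

**Lemma 4.** *Let $f:\mathbb G^l\to\mathbb G$ be continuous and equivariant. If $D_sx=0$ and $z\in(D_s\mathbb G)^l$, then $\lambda\mapsto f(x+\lambda z)$ is affine, with slope in $D_s\mathbb G$.*

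*Proof.* Write $z=D_sy$ and $x_\eta=x+\eta y$, with $\eta>0$. The translation by $\lambda s/\eta$ sends $x_\eta$ to $x_\eta+\lambda z$. Hence

$$f(x_\eta+\lambda z)-f(x_\eta)=\frac\lambda\eta D_sf(x_\eta)=\lambda\big(f(x_\eta+z)-f(x_\eta)\big).$$

Let $\eta\to0$, and note that $D_s\mathbb G$ is closed. ∎

We next put fibers in a normal form, using the unital subalgebras $B\subseteq Cl(\mathbb R^3)$ in the following table.

| Row | Generators of $B$ | $E$ | $N=E^\perp$ |
|---|---|---|---|
| 1 | $\{J\}$, $\{J,e_3\}$, or $\{e_1,e_2,e_3\}$ | $\mathbb R^3$ | $0$ |
| 2 | $e_1,e_2$ | $\mathrm{span}(e_1,e_2)$ | $\mathbb Re_3$ |
| 3 | $e_{12}$ | $\mathrm{span}(e_1,e_2)$ | $\mathbb Re_3$ |
| 4 | $e_3$ | $\mathbb Re_3$ | $\mathrm{span}(e_1,e_2)$ |
| 5 | none | $0$ | $\mathbb R^3$ |

Let $e_E$ and $e_N$ be the top blades of $Cl(E)$ and $Cl(N)$. In every row, $B$ is spanned by blades and contains $e_E$. Put $Z=\sum_{s\in N}D_s\mathbb G$. By (2),

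$$\mathbb G=Cl(\mathbb R^3)\oplus e_0e_N\,Cl(E)\oplus Z.\tag{9}$$

**Lemma 5.** *For each fiber $\Phi$, there are an algebra $B$ from the table, a tuple $x^\circ\in(B+IB)^l$, and a set $\Phi_0\subseteq\Phi$ meeting every orbit in $\Phi$, such that:*

*(i) every element of $B$ is the constant value on $\Phi_0$ of a constructible map;*

*(ii) $\Phi_0\subseteq x^\circ+Z^l$.*

*Proof.* Fix $x\in\Phi$, and let $B=\{\pi(c(x)):c\text{ constructible}\}$. This subalgebra is closed under grade projections. Put

$$B_1=B\cap\mathbb R^3,\qquad B_2=\{u\in\mathbb R^3:Ju\in B\}.$$

Closure under products gives the cross-product inclusions $B_1\times B_1\subseteq B_2$, $B_2\times B_2\subseteq B_2$, and $B_1\times B_2\subseteq B_1$.

If $J\in B$, then $B_1=B_2$ has dimension $0$, $1$, or $3$. If $J\notin B$, then $B_1\perp B_2$. Moreover, by (3), the plane $(e_0L)\vee L'$ has normal $\pm\omega\times\omega'$. So in this case $B_2\times B_2\subseteq B_1\cap B_2=0$, and $\dim B_2\le1$. If $B_2=0$, then $\dim B_1\le1$. If $B_2$ is a line, then $B_1$ is $0$ or $B_2^\perp$. After rotating $x$, the algebra $B$ is therefore in the table.

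Choose constructible maps of pure grade, called the *frame*, whose values at $x$ project under $\pi$ to $J$ in row 1, to $e_1,e_2$ in row 2, to $e_{12}$ in row 3, and to $e_3$ in row 4. The frame is empty in row 5. In row 3, add to the frame $L$ a multiple of $IL$ so that $v_3=0$ at $x$. After a translation of $x$, the frame takes exactly the listed values.

Let $\Phi_0$ consist of the tuples $x'\in\Phi$ at which the frame takes these values and

$$\pi(c(x'))=\pi(c(x))\quad\text{for every constructible }c.\tag{10}$$

We check that any $x'\in\Phi$ can be moved into $\Phi_0$. Up to sign, the inner and triple products of the vectors $n(c)$ and $\omega(c)$ are coefficients of $1$ or $J$ in products of the $\langle c\rangle_1$ and $\langle c\rangle_2$. By (4), these coefficients are constructible, so they agree at $x$ and $x'$. Two families of vectors with the same inner and triple products differ by a rotation. A rotation of $x'$ thus achieves (10). A translation then gives the frame its listed values. In row 3, this uses that $2v_3=[L^2]$ vanishes on the whole fiber.

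In rows 2–5 the frame generates $B$, which gives (i). In row 1, a blade $b=\pi(c(x))$ equals $\pm J\vee(e_0c(x'))$ on $\Phi_0$, which gives (i) as well.

For (ii), consider the components of $x'_i$ in (9), for $x'\in\Phi_0$. By (10), the first is constant and belongs to $B$. By (3), the coordinates of the second are, up to sign, those of $e_E\vee x_i'\in Cl(E)$. By (i) and (10), this element is also constant and belongs to $B$. The second component is therefore a constant in $e_0e_NB=IB$. ∎

The last part of the next proof adapts the classical argument that rank-one affine functions are combinations of minors (Ball, 1977).

**Lemma 6.** *If a fiber $\Phi$ meets $\Omega$, then $\Phi\subseteq\Omega$ and $f$ equals a constructible map on $\Phi$.*

*Proof.* Translations in $N$ fix $x^\circ+Z^l$ pointwise. In case (b) of the theorem, this forces $N=0$. Then $Z=0$, and $\Phi$ is a single orbit in $\Omega$.

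By equivariance and Lemma 5, it suffices to express $f$ on $x^\circ+Z^l$ using the operations of Definition 2, without $R$, and constants from $B$.

Let $H$ be the group of rotations that fix $B$ pointwise. In every row, its fixed space in $Cl(\mathbb R^3)$ is $B+JB$, and $(B+JB)\cap Cl(E)=B$. The tuple $x^\circ$ is fixed by $H$ and by translations in $N$, so the same holds for $f(x^\circ)$. Hence

$$f(x^\circ)\in B+e_0B+IB$$

is an available constant. This settles row 1.

In the other rows, $\Omega=\mathbb G^l$. Put $h(z)=f(x^\circ+z)-f(x^\circ)$ for $z\in Z^l$. The map $h$ is $H$-equivariant, and Lemma 4 gives the following property:

> (P) For each $s\in N$, the map is affine along every line with direction in $(D_s\mathbb G)^l$, and its slope lies in $D_s\mathbb G$.

In particular, $h$ takes values in $Z$. It remains to express $h$.

*Rows 2 and 3.* Here $Z=D_{e_3}\mathbb G=e_0Cl(E)$, so (P) shows that $h$ is linear. In row 2, every linear map $Z\to Z$ is a combination of the maps $y\mapsto\langle ye_S\rangle_1e_{S'}$, with $S,S'\subseteq\{1,2\}$. In row 3, $H=\mathrm{SO}(E)$ acts on $Z$ as two trivial representations and one plane. The equivariant linear maps form a space of dimension six, spanned by $y\mapsto\langle y\rangle_k$ and $y\mapsto\langle y\rangle_ke_{12}$ for $k=1,2,3$. All these maps are available.

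*Rows 4 and 5.* Here $H=\mathrm{SO}(N)$. On $\Lambda^+N=\bigoplus_{k\ge1}\Lambda^kN$, define the injective $H$-equivariant linear map

$$\iota(s_1\wedge\cdots\wedge s_k)=(Is_1)\vee\cdots\vee(Is_k).$$

It turns wedges into joins. In row 5, (2) and (3) give $Z=\iota(\Lambda^+N)$ and $D_s\mathbb G=\iota(s\wedge\Lambda N)$. In row 4, they give

$$Z=\iota(\Lambda^+N)\oplus\iota(\Lambda^+N)e_3,\qquad D_s\mathbb G=\iota(s\wedge\Lambda N)\oplus\iota(s\wedge\Lambda N)e_3.$$

The two summands are separated by the available reflection $y\mapsto\sum_k(-1)^ke_3\langle y\rangle_ke_3$, and exchanged by multiplication with $e_3$.

Split the inputs and the output along these summands, and split the inputs further by grade. We are left with $H$-equivariant maps $g(y_1,\ldots,y_q)\in\Lambda^+N$, where $y_j\in\Lambda^{k_j}N$, $k_j\ge1$, and $g(0)=0$. They satisfy (P) with $s\wedge\Lambda N$ in place of $D_s\mathbb G$. It suffices to show that $g$ is a linear combination of wedges of its arguments.

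Since $\dim N\le3$, every element of $\Lambda^{k_j}N$ is a wedge of vectors. By (P), $g$ is then affine in each argument, so it is a sum of maps that are multilinear in nonempty subsets of the arguments. Property (P) is preserved by linear combinations and by rescaling the arguments separately. Hence each of these multilinear maps satisfies (P).

Consider one of them. If two of its arguments lie in the same space $s\wedge\Lambda N$, scaling both by $\lambda$ multiplies its value by $\lambda^2$. By (P), that value must be zero. The map is therefore alternating in all vector factors of its arguments. It thus equals $T(y_{j_1}\wedge\cdots\wedge y_{j_r})$ for an $H$-equivariant linear map $T:\Lambda^kN\to\Lambda^+N$, with $k\ge1$.

Let $e_S$ be a blade in $\Lambda^kN$. By the slope condition in (P), $T(e_S)$ involves only blades $e_{S'}$ with $S'\supseteq S$. Equivariance under the diagonal rotations of $N$ allows only $S'=S$ or the complement of $S$. Since $S$ is nonempty, $T(e_S)$ is a multiple of $e_S$. The rotations of $e_S$ span $\Lambda^kN$, so $T$ is a multiple of the identity, as required. ∎

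We finish with the usual localization argument for modules of continuous functions (Nachbin, 1967). For $x\in K$, Lemma 6 gives a constructible $c_x$ that equals $f$ on the fiber of $x$. The compact set

$$K_x=\{y\in K:\|f(y)-c_x(y)\|\ge\varepsilon/2\}$$

does not meet this fiber. By compactness, a finite sum of squares of real-valued constructible maps gives a function $\sigma_x$ with $\sigma_x(x)=0$ and $\sigma_x\ge1$ on $K_x$.

Choose $x_1,\ldots,x_r\in K$ such that the sets $\{\sigma_{x_j}<1\}$ cover $K$, and put

$$\psi_j=\frac{\max(0,1-\sigma_{x_j})}{\sum_i\max(0,1-\sigma_{x_i})}.$$

Then $\|f-\sum_j\psi_jc_{x_j}\|\le\varepsilon/2$ on $K$. Each $\psi_j$ is a continuous function of $(\sigma_{x_1},\ldots,\sigma_{x_r})$ on a compact set. By the Weierstrass theorem, it can be uniformly approximated by polynomials in these maps. Substituting sufficiently accurate polynomials gives a constructible $c$ with $\|f-c\|<\varepsilon$ on $K$. ∎

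## References

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Archive for Rational Mechanics and Analysis*, 63, 337–403.

Brehmer, J., de Haan, P., Behrends, S., & Cohen, T. (2023). Geometric Algebra Transformer. *NeurIPS*.

Crook, D., & Donelan, P. (2020). Polynomial invariants and SAGBI bases for multi-screws. arXiv:2001.05417.

Daher, M., & Donelan, P. (2016). Invariants of the k-fold adjoint action of the Euclidean isometry group. *Journal of Geometry*, 107, 169–185.

Das Gupta, P. N., & Turnbull, H. W. (1930). The complete system of linear complexes and one quaternary quadric. *Proceedings of the Edinburgh Mathematical Society (2)*, 2, 61–70.

de Castro, F. Z., & Valle, M. E. (2020). A broad class of discrete-time hypercomplex-valued Hopfield neural networks. *Neural Networks*, 122, 54–67.

de Haan, P., Cohen, T., & Brehmer, J. (2024). Euclidean, projective, conformal: Choosing a geometric algebra for equivariant transformers. *AISTATS*. arXiv:2311.04744.

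Dym, N., & Maron, H. (2021). On the universality of rotation equivariant point cloud networks. *ICLR*.

*The first fundamental theorem for the adjoint action of the special Euclidean group on multiple twists* (2026). arXiv:2612.31734.

Fulton, W., & Harris, J. (1991). *Representation Theory: A First Course*. Springer.

Grosshans, F. D. (1997). *Algebraic Homogeneous Spaces and Invariant Theory*. Springer.

Nachbin, L. (1967). *Elements of Approximation Theory*. Van Nostrand.

Ruhe, D., Brandstetter, J., & Forré, P. (2023). Clifford group equivariant neural networks. *NeurIPS*. arXiv:2305.11141.

Selig, J. M. (2005). *Geometric Fundamentals of Robotics*. Springer.

Villar, S., Hogg, D. W., Storey-Fisher, K., Yao, W., & Blum-Smith, B. (2021). Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*.

Weyl, H. (1946). *The Classical Groups: Their Invariants and Representations*. Princeton University Press.

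Xu, S., Chen, D., Wong, K., Zhang, C., Fallah, K., & Urtasun, R. (2026). Efficient equivariant transformer for self-driving agent modeling. arXiv:2604.01466.

Yarotsky, D. (2022). Universal approximations of invariant maps by neural networks. *Constructive Approximation*, 55, 407–474.
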